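# Approximate Graph Propagation from First Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Graph Propagation (AGP) of Wang et al. (KDD 2021) estimates Personalized PageRank, heat kernel PageRank, Katz scores and propagated GNN features with a single randomized algorithm. Its main theorem rests on a variance bound, which has so far been obtained from conditional variances, one level at a time.

We prove the theorem by computing only means. The second moment of the estimator is a weighted sum of its means in runs where the coins along one walk are forced to land heads. Each forced coin adds at most $\varepsilon$ to a push, so the recursion that shows unbiasedness also bounds the variance. This gives the original bound for every model listed in the AGP paper, as well as the later improvement by a factor of the number $L$ of levels. We also show that the theorem as printed fails for some other parameter choices, and that node-dependent thresholds restore its bound for all of them.

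**Keywords:** node proximity, randomized push, size-biasing

## 1 Introduction

Many node proximity measures are weighted sums over the walks of a graph. On a large graph, such a sum can be estimated by pushing mass along the edges and rounding the small pushes at random. The roundings are dependent, because each one changes the probabilities of later ones. Handling this dependence is the main work in the analysis.

**Graph propagation.** Let $G=(V,E)$ be an undirected graph with $n$ nodes, $m$ edges and no isolated node. Self-loops are allowed. Let $A$ and $D$ be its adjacency and degree matrices. For $a,b\in[0,1]$, weights $w_i$ and a signal $x$, Wang et al. [1] study

$$\pi=\sum_{i=0}^\infty w_iP^ix,\qquad P=D^{-a}AD^{-b}. \tag{1}$$

All the models in their Table 1 have $a+b=1$, except Katz, which has $a=b=0$ and geometric weights.

**Definition 1.1 (relative error [1]).** A random vector $\hat\pi$ is an *approximate propagation with threshold $\delta$* if every node $t$ with $\pi(t)>\delta$ satisfies
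$$\Pr\left[\,|\hat\pi(t)-\pi(t)|\le \pi(t)/10\,\right]\ge 0.99 .$$

The main theorem of [1], Theorem 4.3 there, states that their algorithm with $L$ levels meets this definition in expected time

$$O\!\left(\frac{L^2}{\delta}\,S\right),\qquad\text{where } S=\sum_{i=1}^L\|Y_iP^ix\|_1,\quad Y_i=\sum_{k\ge i}w_k. \tag{2}$$

As in [1], we leave the time to read the nonzero entries of $x$ out of such bounds.

**Motivations.** The number of pushes is bounded by a short recursion for the means of the residues. The error guarantee in [1] needs four more steps:

1. Construct an auxiliary process and verify that it is a martingale.
2. Decompose its variance over the levels.
3. Bound each conditional variance by a sum over the edges.
4. Sum these bounds back into $\pi(t)$.

This suggests the following question.

> *Can the recursion for the means give the error guarantee as well?*

**Contributions.** We show that it can. The four steps are replaced by the identity

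$$\mathrm E\big[\hat\pi(t)^2\big]=\sum_\gamma W(\gamma)\,\mathrm E_\gamma\big[\hat\pi(t)\big].$$

Here $\gamma$ ranges over walks ending at $t$, $W(\gamma)$ is the contribution of $\gamma$ to (1), and $\mathrm E_\gamma$ refers to the run in which all pushes along $\gamma$ are made. The identity is a cancellation: the algorithm divides each push by the probability of making it. No martingale or conditional variance is needed.

The result is Theorem 4.3, which holds for all $a$, $b$ and $w_i$ and gives time $O(KS/\delta)$ for an explicit quantity $K$. It compares with the earlier statements as follows.

- If $a+b\ge1$, we may take $K=L$. This implies (2) and matches the improved bound of Zhao et al. [2].
- For Katz, which is outside the setting of [2], we may take $K=L(L+1)/2$. This gives (2).
- The proof in [1] uses one inequality without justification, reproduced as (4) below. Whenever it holds, we recover (2) with the same variance bound and the same $\varepsilon$ as in that proof.
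- Without some such condition, (2) is false for every choice of $\varepsilon$ (Proposition 5.1). With node-dependent thresholds, our proof gives (2) for all parameters (Proposition 5.2).

## 2 Preliminary and Related Work

Table 1 collects the notation. Inequalities between vectors or matrices are entrywise.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $N_u,\ d_u,\ \mathbf 1_u$ | neighbor set, degree and indicator vector of node $u$ |
| $\pi_L,\ \hat\pi$ | the sum (1) cut off at level $L$, and its estimate |
| $r^{(i)},\ \hat r^{(i)}$ | exact and estimated residues at level $i$ |
| $\delta,\ \varepsilon$ | error threshold and rounding threshold |
| $H_\ell,\ K$ | gain matrix of level $\ell$, and a bound on the total gain |
| $\Pr_\gamma,\ \mathrm E_\gamma$ | probability and mean in the run forced along $\gamma$ |

**Analyses of randomized push.** The law of total variance drives the analyses of Randomized Backward Search [3], AGP [1] and SetPush [4]. The closest later work is that of Zhao et al. [2]. They assume $a+b\ge1$, also start from the conditional means and variances of the residues, and show that $\varepsilon=\Theta(\delta/L)$ suffices. Thorup et al. [5] treat a related rounding scheme with a martingale and Freedman's inequality. Martingale decompositions also underlie the analysis of randomly sparsified iterations by Lim and Weare [6].

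**Forcing a path.** The idea behind our identity is known in probability. Lyons, Pemantle and Peres [7] describe a size-biased branching process by means of one distinguished line of descent. Conditional sequential Monte Carlo [8] forces one trajectory of a particle filter to survive. Whiteley, Andrieu and Doucet [9] do this for a filter whose threshold resampling resembles the AGP rule. Lee and Whiteley [10] use conditional runs to express second moments. Our contribution is to apply this idea to AGP, where forcing has a small additive effect on a linear recursion. We prove the identity we need directly.

**Subset sampling.** The time analysis in [1] counts pushes and relies on optimal subset sampling [11]. Zhao et al. [2] point out that the sampling probabilities are rescaled at query time, and they remove the resulting overhead with a parameterized sampler. We include an elementary sampler to keep the time bound self-contained.

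## 3 Basic Propagation

**Assumptions on $x$ and $w_i$.** Following [1], we take $x\ge0$, $\|x\|_1\le1$, $w_i\ge0$ and $\sum_iw_i=1$. Put $\pi_L=\sum_{i=0}^Lw_iP^ix$, so that $\pi_L\le\pi$. If the weights have finite support, we never go beyond the last nonzero one. Hence $Y_L>0$. We may assume $L\ge1$, since nothing is rounded otherwise.

**Choice of $L$.** We choose $L$ so that

$$\|\pi-\pi_L\|_\infty\le\delta/20. \tag{3}$$

Assumption 3.1 of [1] provides constants $L_0$ and $\lambda<1$ with $w_i\|P\|_2^i\le\lambda^i$ for $i\ge L_0$. For $L\ge L_0$, the left side of (3) is then at most $\sum_{i>L}\lambda^i\|x\|_2\le\lambda^{L+1}/(1-\lambda)$. So $L=O(\log(1/\delta))$ suffices. Appendix A.4 also checks (3) directly for the standard models.

**Residues and gain.** The residue at level $i$ is $r^{(i)}=Y_iP^ix$. Exact propagation computes

$$r^{(0)}=x,\qquad r^{(i)}=\frac{Y_i}{Y_{i-1}}Pr^{(i-1)},\qquad \pi_L=\sum_{i=0}^L\frac{w_i}{Y_i}r^{(i)}.$$

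**Definition 3.1 (gain).** Let $H_\ell=\sum_{i=\ell}^L\frac{w_i}{Y_\ell}P^{i-\ell}$. Throughout, $K$ is any positive number with
$$K\ge\sum_{\ell=1}^L\max_{t,u}H_\ell(t,u).$$

Thus one extra unit of residue at node $u$ and level $\ell$ adds $H_\ell(t,u)$ to the output at $t$.

**Lemma 3.2.** *If $a+b\ge1$, we may take $K=L$, whatever the weights. For Katz, where $P=A$, $w_i=(1-\beta)\beta^i$ and $\rho:=\beta\|A\|_2<1$, we may take $K=\min\{L(L+1)/2,\ L/(1-\rho)\}$.*

In this notation, the variance proof of [1] takes for granted that

$$H_\ell(t,u)\le L-\ell+1. \tag{4}$$

Whenever (4) holds, we may take $K=L(L+1)/2$.

## 4 Randomized Propagation

**The algorithm.** A *slot* is a triple $e=(i,u,v)$ with $1\le i\le L$ and $v\in N_u$. Algorithm 1 is Algorithm 2 of [1], with its deterministic pushes written as coins of bias $1$.

> **Algorithm 1: Randomized propagation [1]**
>
> 1. Set $\hat r^{(0)}=x$. All other residues start at zero.
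> 2. For $i=1,\dots,L$ and each slot $e=(i,u,v)$, let
> $$y_e=\frac{Y_i}{Y_{i-1}}P(v,u)\,\hat r^{(i-1)}(u),\qquad p_e=\min\{1,\,y_e/\varepsilon\}.$$
> Toss a fresh coin that lands heads with probability $p_e$. On heads, *push*: add $\max\{y_e,\varepsilon\}$ to $\hat r^{(i)}(v)$.
> 3. Return $\hat\pi=\sum_{i=0}^L\frac{w_i}{Y_i}\hat r^{(i)}$.

The rounding rule satisfies

$$p_e\cdot\max\{y_e,\varepsilon\}=y_e. \tag{5}$$

**Subset sampling.** The coins need not be tossed one by one. Nodes with zero residue are skipped. For any other node, the heads among its outgoing slots at one level can be listed in expected time $O(1+\sum_e y_e/\varepsilon)$, where the sum is over those slots. Appendix A.5 does this with $O(n+m)$ preprocessing, the same as for the sorted adjacency lists of [1].

**Forced runs.** A walk $\gamma=(u_0,\dots,u_k)$ with $0\le k\le L$ has weight

$$W(\gamma)=w_k\,x(u_0)\prod_{i=1}^kP(u_i,u_{i-1}).$$

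Let $\Gamma_t$ be the set of such walks that have positive weight and end at $t$. Expanding the matrix powers gives $\sum_{\gamma\in\Gamma_t}W(\gamma)=\pi_L(t)$.

The slots of $\gamma$ are $(i,u_{i-1},u_i)$ for $1\le i\le k$. The *run forced along $\gamma$* is Algorithm 1 with the coins of these slots set to heads. Everything else is unchanged, including the amount $\max\{y_e,\varepsilon\}$ pushed on heads.

**Analysis.** We state two lemmas and the theorem here, and prove them in Appendices A.1–A.3. The first lemma concerns means.

**Lemma 4.1.** *In the ordinary run, $\mathrm E[\hat r^{(i)}]=r^{(i)}$ and $\mathrm E[\hat\pi]=\pi_L$. In the run forced along any $\gamma\in\Gamma_t$,*
$$\mathrm E_\gamma[\hat\pi(t)]\le\pi_L(t)+K\varepsilon .$$

The reason is that a forced push exceeds $y_e$ by at most $\varepsilon$, and each level has at most one forced push. The second lemma turns these means into a second moment.

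**Lemma 4.2.** *For every node $t$,*
$$\mathrm E[\hat\pi(t)^2]=\sum_{\gamma\in\Gamma_t}W(\gamma)\,\mathrm E_\gamma[\hat\pi(t)].$$
*Consequently, $\mathrm{Var}[\hat\pi(t)]\le K\varepsilon\,\pi_L(t)$.*

A walk whose coins all land heads contributes its weight to $\hat\pi(t)$, divided by the product of their biases. Dividing the probability of the outcome by that same product gives its probability in the forced run.

Chebyshev's inequality now gives the main theorem.

**Theorem 4.3.** *Let $L$ satisfy (3), and set $\varepsilon=\delta/(40000K)$. Algorithm 1 returns an approximate propagation with threshold $\delta$ in expected time*
$$O\!\left(\frac K\delta\sum_{i=1}^L\big\|Y_i(D^{-a}AD^{-b})^ix\big\|_1\right).$$
*We may take $K=L$ if $a+b\ge1$. We may take $K=L(L+1)/2$ for Katz, and whenever (4) holds. In each of these cases the bound (2) follows.*

**Directed graphs.** Lemmas 4.1 and 4.2 use only that $P$ is nonnegative. They therefore apply unchanged to the directed variants described in [1].

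## 5 Arbitrary Parameters

When $a+b<1$ and the weights are arbitrary, (4) can fail. The dependence on $K$ in Theorem 4.3 is then unavoidable.

**Proposition 5.1.** *For every $N\ge2$ there is an instance that satisfies the assumptions of [1], with $a=b=0$, $L=3$, $\delta=1/2$ and $S\le5$, and has the following property. For every $\varepsilon>0$, Algorithm 1 either violates Definition 1.1 or makes at least $0.99N$ pushes in expectation. On this instance we may take $K=N+2$.*

Here (2) would give constant time, while Theorem 4.3 gives the correct order $N$. The difficulty is that a small push with a large gain may be dropped. It disappears if pushes with large gain are rounded more finely.

**Proposition 5.2.** *For all $a,b\in[0,1]$ and all weights, there are slot thresholds $\varepsilon_e$ with which Algorithm 1 meets Definition 1.1 in expected time (2), provided $L$ satisfies (3). The thresholds and samplers take $O(L(m+n\log n))$ time to prepare and do not depend on $x$.*

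This variant needs more preprocessing than the original algorithm. None of the models listed in [1] requires it.

## 6 Conclusion

The variance of AGP is controlled by how far its mean can move when one walk is forced. Unbiasedness, the number of pushes and the error guarantee therefore all come from one linear recursion. The same argument identifies the condition that the original theorem needs, and it extends to node-dependent thresholds when that condition fails.

## A Proofs

### A.1 Proof of Lemma 4.1

Let $\gamma=(u_0,\dots,u_k)$ and $f_i=\mathrm E_\gamma[\hat r^{(i)}]/Y_i$. Given the earlier levels, an unforced slot pushes $y_e$ on average, by (5). A forced slot pushes $\max\{y_e,\varepsilon\}\le y_e+\varepsilon$. Hence

$$f_0=x,\qquad f_i\le Pf_{i-1}+\frac{\varepsilon}{Y_i}\mathbf 1_{u_i},$$

where the last term is present only for $i\le k$. Since $P\ge0$, induction gives

$$f_i\le P^ix+\sum_{\ell=1}^{\min\{i,k\}}\frac{\varepsilon}{Y_\ell}P^{i-\ell}\mathbf 1_{u_\ell}.$$

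Multiply by $w_i$, sum over $0\le i\le L$, and take coordinate $t$:

$$\mathrm E_\gamma[\hat\pi(t)]\le\pi_L(t)+\sum_{\ell=1}^k\varepsilon\,H_\ell(t,u_\ell)\le\pi_L(t)+K\varepsilon. \tag{6}$$

In the ordinary run nothing is forced, so the recursion is the equality $f_i=Pf_{i-1}$. This gives $\mathrm E[\hat r^{(i)}]=r^{(i)}$ and $\mathrm E[\hat\pi]=\pi_L$. ∎

### A.2 Proof of Lemma 4.2

An *outcome* $\omega$ assigns heads or tails to every slot. It determines all the residues, all $y_e$ and $p_e$, and the value $Z(\omega)$ of $\hat\pi(t)$, by the same formulas in every run. Its probability in the ordinary run is

$$\Pr[\omega]=\prod_{e\text{ heads}}p_e\prod_{e\text{ tails}}(1-p_e).$$

Call $\gamma\in\Gamma_t$ *open* in $\omega$ if all its slots are heads. These slots then have $p_e>0$, because $x(u_0)>0$ and each later node of the walk receives at least $\varepsilon$. Forcing replaces their factors by $1$, so

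$$\Pr\nolimits_\gamma[\omega]=\frac{\Pr[\omega]}{\prod_{e\in\gamma}p_e}\ \text{ if $\gamma$ is open},\qquad \Pr\nolimits_\gamma[\omega]=0\ \text{ otherwise}. \tag{7}$$

Suppose $\Pr[\omega]>0$. Then every heads slot has $p_e>0$ and pushes $y_e/p_e$, by (5). That is,

$$\frac{\hat r^{(i)}(v)}{Y_i}=\sum_{u:\ e=(i,u,v)\text{ heads}}\frac{P(v,u)}{p_e}\cdot\frac{\hat r^{(i-1)}(u)}{Y_{i-1}}.$$

Expanding down to level $0$ gives $Z(\omega)=\sum_{\gamma\text{ open}}W(\gamma)/\prod_{e\in\gamma}p_e$. By (7),

$$Z(\omega)\Pr[\omega]=\sum_{\gamma\in\Gamma_t}W(\gamma)\Pr\nolimits_\gamma[\omega].$$

This also holds when $\Pr[\omega]=0$, since both sides then vanish by (7). Multiplying by $Z(\omega)$ and summing over $\omega$ proves the identity.

By Lemma 4.1 and $\sum_{\gamma\in\Gamma_t} W(\gamma)=\pi_L(t)$, the identity gives $\mathrm E[Z^2]\le\pi_L(t)\,(\pi_L(t)+K\varepsilon)$. Subtracting $\mathrm E[Z]^2=\pi_L(t)^2$ gives the variance bound. ∎

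### A.3 Proof of Theorem 4.3

**Error.** Let $\pi(t)>\delta$. By Lemmas 4.1 and 4.2 and Chebyshev's inequality,

$$\Pr\left[|\hat\pi(t)-\pi_L(t)|>\frac{\pi(t)}{20}\right]\le\frac{400K\varepsilon\,\pi_L(t)}{\pi(t)^2}\le\frac{400K\varepsilon}{\delta}=0.01 .$$

By (3), truncation adds an error of at most $\delta/20<\pi(t)/20$.

**Time.** By Lemma 4.1, the $y_e$ at level $i$ have expected sum $\|r^{(i)}\|_1$. Hence $\mathrm E[\sum_ey_e/\varepsilon]=S/\varepsilon$. Since $p_e\le y_e/\varepsilon$, this also bounds the expected number of pushes.

We keep a list of the nonzero residues and stop if it becomes empty. The sampler spends expected time $O(1+\sum_e y_e/\varepsilon)$ on each of them, summing over its outgoing slots. Each nonzero residue is either an entry of $x$ or was created by a push. So the expected time, beyond a constant per nonzero entry of $x$, is $O(S/\varepsilon)=O(KS/\delta)$.

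The stated values of $K$ come from Lemma 3.2 and from summing (4) over $\ell$. ∎

### A.4 Proof of Lemma 3.2

Suppose $a+b\ge1$, and let $T=AD^{-1}$. Degrees are at least $1$, so $P\le D^{-a}TD^a$ and

$$P^k(v,u)\le(d_u/d_v)^a\,T^k(v,u)\le\max\{1,\,d_u/d_v\}\,T^k(v,u).$$

The matrix $T^kD$ is symmetric, so $(d_u/d_v)T^k(v,u)=T^k(u,v)$. Since $T^k$ is column-stochastic, it follows that $P^k(v,u)\le1$. Thus every entry of $H_\ell$ is at most $\sum_{i\ge\ell}w_i/Y_\ell=1$.

For Katz, $Y_\ell=\beta^\ell$ and $H_\ell=(1-\beta)\sum_{k=0}^{L-\ell}(\beta A)^k$. An entry of a matrix is at most its spectral norm. So every entry of $H_\ell$ is at most $\sum_{k=0}^{L-\ell}\rho^k\le\min\{L-\ell+1,\ 1/(1-\rho)\}$. ∎

**Truncation in the standard models.** For $a+b\ge1$, the same entry bound gives $\|\pi-\pi_L\|_\infty\le Y_{L+1}$. This equals $(1-\alpha)^{L+1}$ for PageRank weights. It is at most $2^{-L-1}\sum_i2^iw_i=2^{-L-1}\exp(\tau)$ for Poisson weights of mean $\tau$, and it is zero for weights supported on $\{0,\dots,L\}$. For Katz the tail is at most $\rho^{L+1}/(1-\rho)$. For fixed model parameters, (3) therefore holds with $L=O(\log(1/\delta))$.

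### A.5 Further Explanations on Subset Sampling

We charge unit time for real arithmetic (including $\exp$, $\log$ and rounding), for a uniform draw from $(0,1)$, and for reading a weight. A geometric variable then takes constant time to generate. The construction combines standard geometric jumps and rejection, as in [11], with repeated array entries, as in [12].

Fix a node $u$. For $v\in N_u$ put $c_v=d_v^{-a}$, and let $\bar c$ be the mean of these numbers. At any level, the slots leaving $u$ have $y_e/\varepsilon=sc_v$ for a common factor $s$. Write $\mu=\sum_{v\in N_u}sc_v=sd_u\bar c$.

In preprocessing, sort $N_u$ by decreasing $c_v$. Also build an array in which $v$ owns $n_v=\lceil c_v/\bar c\rceil$ consecutive cells. This array has at most $2d_u$ cells. With one counting sort by degree, preprocessing takes $O(n+m)$ time for all nodes together.

Given $s>0$, sample as follows.

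1. Toss directly the coins with $sc_v>1/2$. They form a prefix of $N_u$ of length at most $2\mu$.
2. Mark each cell independently with probability $1-\exp(-2s\bar c)\le2s\bar c$, moving between marked cells by geometric jumps. At most $4\mu$ cells are marked in expectation.
3. For each $v$ with $sc_v\le1/2$ that owns a marked cell, declare heads with probability $sc_v/q_v$, where $q_v=1-\exp(-2s\bar cn_v)$.

The ratio in step 3 is at most $1$, because $\bar cn_v\ge c_v$ and $1-\exp(-2z)\ge z$ on $[0,1/2]$. A neighbor $v$ owns a marked cell with probability $q_v$, independently of the other neighbors. So the coins are independent and have the required biases. The expected time is $O(1+\mu)$. ∎

### A.6 Proof of Proposition 5.1

Let $G$ consist of a star with center $c$ and $N$ leaves, together with one disjoint edge. Let $x$ put mass $1/N$ on a leaf $s$ and mass $1-1/N$ on an endpoint of the extra edge. Take $a=b=0$ and $w_3=1$. Then $Y_0=\dots=Y_3=1$, and Assumption 3.1 of [1] holds with $L_0=4$ and $\lambda=1/2$.

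The vectors $A\mathbf 1_s$, $A^2\mathbf 1_s$ and $A^3\mathbf 1_s$ are $\mathbf 1_c$, the indicator of the leaves, and $N\mathbf 1_c$. Hence

$$\pi(c)=1>\delta,\qquad S=(1/N+1+1)+3(1-1/N)\le5.$$

The largest entries of $H_1=A^2$, $H_2=A$ and $H_3=I$ sum to $N+2$.

If slot $(1,s,c)$ lands tails, then $\hat\pi(c)=0$. Definition 1.1 therefore requires it to land heads with probability at least $0.99$. On heads, $\hat r^{(1)}(c)\ge\varepsilon$. All $N$ slots leaving $c$ at level $2$ then have $y_e\ge\varepsilon$, so all of them push. ∎

### A.7 Proof of Proposition 5.2

Lower $L$ until $w_L>0$ or $L=0$. This leaves $\pi_L$ unchanged, and the case $L=0$ is trivial. Let $h_i(v)=\|H_i\mathbf 1_v\|_1$, which is positive because $w_L>0$ and no node is isolated. Give slot $e=(i,u,v)$ the threshold

$$\varepsilon_e=\eta/h_i(v),\qquad \eta=\delta/(40000L).$$

**Error.** Unbiasedness and the identity of Lemma 4.2 use only (5) and the positivity of the thresholds, so they still hold. In (6), the term $\varepsilon H_\ell(t,u_\ell)$ becomes $\eta H_\ell(t,u_\ell)/h_\ell(u_\ell)\le\eta$. Thus $\mathrm{Var}[\hat\pi(t)]\le L\eta\,\pi_L(t)$, and the error argument of Appendix A.3 applies.

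**Time.** The expected time is now of the order of

$$\mathrm E\Big[\sum_e\frac{y_e}{\varepsilon_e}\Big]=\frac1\eta\sum_{\ell=1}^L\|H_\ell r^{(\ell)}\|_1=\frac1\eta\sum_{\ell=1}^L\sum_{i=\ell}^Lw_i\|P^ix\|_1\le\frac{LS}{\eta}=O\!\left(\frac{L^2}{\delta}S\right),$$

where we used $w_i\le Y_i$.

**Preprocessing.** Starting from $h_{L+1}=0$, the recursion

$$h_\ell(u)=\frac{w_\ell}{Y_\ell}+\frac{Y_{\ell+1}}{Y_\ell}\sum_{v\in N_u}P(v,u)\,h_{\ell+1}(v)$$

takes $O(n+m)$ time per level. For each level $i$, build the sampler of Appendix A.5 with $c_v=h_i(v)\,d_v^{-a}$. This takes one sort of the nodes and $O(n+m)$ further time per level. ∎
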